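\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Failure of a unique and stable replica-symmetric solution\\ in lattice-gas Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The replica-symmetric approximation for a lattice-gas Restricted Boltzmann Machine (RBM) with independent Gaussian parameters is usually trusted when its saddle-point is unique and locally stable. We prove that no margin of stability makes this sufficient. We construct two families of RBMs with large scaled coupling variance $\sigma^2$. The first has zero-mean couplings, homogeneous fields and an aspect ratio exponentially large in $\sigma^2$. The second has a negative mean coupling and any prescribed aspect ratio. In both, the saddle-point is unique and globally attracting, and its Almeida-Thouless parameter tends to zero as $\sigma\to\infty$. Taking the thermodynamic limit first, we calculate the true log partition function per visible node up to $o(\sigma^{-2})$, and obtain the exact threshold beyond which the replica-symmetric value is wrong at order $\sigma^{-2}$. The predicted log-probability of a visible pattern can then be wrong by an arbitrarily large factor. Beyond a second, lower threshold, no stable algorithm can sample these RBMs. Between the two thresholds block Gibbs sampling has exponential mixing time, although the replica-symmetric value is correct to this order.
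\end{abstract}

\maketitle

\section{Introduction}

The probability that a Restricted Boltzmann Machine (RBM) assigns to a pattern depends on its partition function $Z$, which is often estimated by mean-field methods. For RBMs with $\{0,1\}$ nodes and independent Gaussian parameters, Hoyle \cite{Hoyle} derived the replica-symmetric approximation to $\E\log Z$ and a stability condition $\Lambda<1$ of Almeida-Thouless type \cite{AT}. Hoyle never found more than one saddle-point numerically, identified $\Lambda=1$ with the stability threshold of the message-passing algorithm of Huang and Toyoizumi \cite{HT}, and used this threshold to locate the breaking of replica symmetry. One would like to turn this into a theorem: the approximation is exact whenever the saddle-point is unique and $\Lambda<1$, or at least whenever it is unique and $\Lambda$ is small enough.

For the Sherrington-Kirkpatrick model such a theorem holds. It was proved by Chen \cite{Chen} for centred Gaussian fields and by Lopatto \cite{Lopatto} for uniform fields. On the other hand, it has long been understood that local stability can miss a discontinuous transition when there are many-body interactions \cite{Derrida} or many-state spins \cite{GKS}. Mourrat and Schertzer \cite{MS} recently gave rigorous counterexamples by adding a $p$-spin term with $p\ge3$, and a related failure was observed by Panchenko \cite{Panchenko} for three-state spins. Closest to our setting is the work of Erba et al.\ \cite{Erba}, whose replica calculation finds discontinuous transitions in a pairwise lattice gas constrained to have low density. In an RBM the densities are free, and the saddle-point equations must determine them as well. Variational formulas are now available for non-convex multi-species Ising models \cite{CIM,BM}, though we shall not need them.

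In this paper we show that the hoped-for theorem is false for lattice-gas RBMs, however small $\Lambda$ is required to be. We construct two families of strongly coupled RBMs, one with zero-mean couplings and an extremely wide hidden layer, and one with a negative mean coupling and any aspect ratio. In both, the saddle-point is unique and arbitrarily stable (Theorem \ref{thm:rs}). We solve both families to leading order at strong coupling, and so find exactly where the approximation fails at that order (Theorem \ref{thm:true}). We also prove lower bounds for sampling that start before it fails (Theorem \ref{thm:samp}). We know of no earlier example of a unique, stable and incorrect replica-symmetric solution in an unconstrained model with binary variables and pairwise Gaussian couplings.

Several of our tools are borrowed. The mechanism of the transition is that of Derrida's random energy models \cite{Derrida}. We combine a second moment estimate with concentration as Frieze did \cite{Frieze}, and transfer estimates from a planted model as in \cite{ACO}. The obstruction to stable sampling, transport disorder chaos, is due to El Alaoui, Montanari and Sellke \cite{EMS,EMS2} (see also \cite{EG}). We establish it using the conditional overlap gap and positive correlation arguments of Huang and Sellke \cite{HS}. Slow Gibbs sampling was shown for a non-random, one-parameter RBM in \cite{Kwon}.

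\section{Two families of lattice-gas RBMs}

The RBM has visible state $\bm n\in\{0,1\}^N$, hidden state $\bm m\in\{0,1\}^M$ with $M=\alpha N$, and Hamiltonian
\begin{equation}
H(\bm n,\bm m)=-\sum_{i,a}n_iJ_{ai}m_a-\mu_v\sum_in_i-\sum_ah_am_a .
\end{equation}
The parameters $J_{ai}\sim\Nor(\mu_J,\sigma^2/N)$ and $h_a\sim\Nor(\mu_h,\sigma_h^2)$ are independent. Our $\sigma^2$ is the $\tilde\sigma_J^2$ of \cite{Hoyle}. We suppress the rounding of $\alpha N$, which affects no estimate. We write
\[
F_N=\frac1N\E\log Z,\qquad \gamma=1+\frac{2N\mu_J}{\sigma^2},\qquad f(y)=\log(1+e^y),\qquad x(y)=f'(y).
\]

The replica-symmetric solution of \cite{Hoyle} involves two Gaussian fields,
\[
X_v\sim\Nor\Big(\mu_v+\frac{\alpha\sigma^2}{2}(\gamma p-r),\ \alpha\sigma^2r\Big),\qquad
X_h\sim\Nor\Big(\mu_h+\frac{\sigma^2}{2}(\gamma l-q),\ \sigma_h^2+\sigma^2q\Big).
\]
The saddle-point equations, the predicted limit of $F_N$ and the stability parameter are
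\begin{gather}
l=\E x(X_v),\qquad q=\E x(X_v)^2,\qquad p=\E x(X_h),\qquad r=\E x(X_h)^2, \label{eq:sp}\\
F_{\rm RS}=\frac{\alpha\sigma^2}{2}(qr-\gamma lp)+\E f(X_v)+\alpha\E f(X_h), \label{eq:frs}\\
\Lambda=\alpha\sigma^4\,\E x'(X_v)^2\;\E x'(X_h)^2 .
\end{gather}
The expression for $\Lambda$ is derived in \cite{Hoyle} for $\mu_J=0$. We keep it for $\mu_J\ne0$, since $\mu_J$ enters only the replica-diagonal terms. By \emph{the iteration} we mean the map $(l,q)\mapsto(p,r)\mapsto(l,q)$ given by Eq.(\ref{eq:sp}).

For $y\sim\Nor(-s/2,s)$ and $\zeta\sim\Nor(0,1)$, let
\[
\omega(s)=\E x(y)=\tfrac12e^{-s/8}\,\E\sech(\sqrt s\,\zeta/2).
\]
This decreases continuously from $\frac12$ to $0$. We fix $\kappa\in(0,4)$ and $\rho>0$, take $\sigma$ large, and impose
\begin{equation}
L=\log\sigma^2,\qquad z=\rho/\sigma^2,\qquad \mu_h=-s/2,\qquad \alpha\sigma^2\omega(s)=\kappa L. \label{eq:tune}
\end{equation}
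The remaining parameters are chosen in one of two ways.
\begin{itemize}
\item \textbf{Family A} has $\mu_J=0$, $\sigma_h=0$, $\mu_v=-\log z$ and $s=\sigma^2$. Thus $\gamma=1$, and Eq.(\ref{eq:tune}) determines $\alpha=e^{(1+o(1))\sigma^2/8}$. The reference pattern is $\bm n^\star=(1,\dots,1)$.
\item \textbf{Family B} has any fixed $\alpha>0$, with $\mu_J=-\sigma^2/(2N)$, $\sigma_h^2=s$ and $\mu_v=\log z$. Thus $\gamma=0$, and Eq.(\ref{eq:tune}) determines $s=(8+o(1))L$. The reference pattern is $\bm n^\star=(0,\dots,0)$.
\end{itemize}

We call a visible node a \emph{defect} if $n_i\ne n^\star_i$. We identify a visible state with its set $S$ of defects, and write $\G$ for the Gibbs distribution of $S$. When $\bm n=\bm n^\star$, the total fields $y_a$ on the hidden nodes are independent $\Nor(-s/2,s)$ variables in both families. Consequently
\begin{equation}
F_N-F_0=-\frac1N\E\log\G(\emptyset)\ge0,\qquad\text{where } F_0=\max(\mu_v,0)+\alpha\E f(y_1). \label{eq:F0}
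\end{equation}
So $F_N-F_0$ is the expected negative log-probability of the reference pattern, per visible node. We ask three questions about these families. What does the replica-symmetric solution predict for this quantity, what is its true value, and can $\G$ be sampled?

All estimates below hold for sufficiently large $\sigma$ and then for sufficiently large $N$, and $o(1)$ refers to the limit $N\to\infty$ followed by $\sigma\to\infty$. Positive constants $C,c$ do not depend on $\sigma$ or $N$. A quantity is \emph{negligible} if it is at most $e^{-aN}$ for some $a>0$ that may depend on $\sigma$. An event holds \emph{overwhelmingly} if its complement has negligible probability.

\section{Replica-symmetric saddle-points}

\begin{theorem}\label{thm:rs}
In either family, for large $\sigma$, Eq.(\ref{eq:sp}) has exactly one solution, and the iteration converges to it from every $(l,q)\in[0,1]^2$. Both $\Lambda$ and the spectral radius of the linearized iteration are at most $\sigma^{-c}$. The predicted density of defects is $(\rho+o(1))/\sigma^2$, and
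\[
\sigma^2(F_{\rm RS}-F_0)=\rho+o(1).
\]
\end{theorem}

\begin{proof}
In Family A put $X=-X_v$, $d_1=\sigma^2(1-l)$ and $d_2=\sigma^2(1-2l+q)$. In Family B put $X=X_v$, $d_1=\sigma^2l$ and $d_2=\sigma^2q$. For $g\in\{x,x^2,f\}$ let $I_g=\alpha\sigma^2\E g(X_h)$, and set $Q=I_{x^2}$ and $\Delta=\gamma(I_{x^2}-I_x/2)$. With $V=s-2\gamma d_1+d_2\ge0$, the iteration becomes
\[
X_h\sim\Nor\big(-\tfrac12(V+\gamma d_1),V\big),\qquad X\sim\Nor\big(\log z+\Delta-\tfrac12Q,\,Q\big),\qquad d_k'=\sigma^2\E x(X)^k\quad(k=1,2).
\]
Expanding the square in the density of $X_h$ gives, for $V>0$,
\begin{equation}
I_g=\kappa L\,e^{-d_2/8}\,\frac{\Gamma_g(d_1,d_2)}{\Gamma_x(0,0)},\qquad
\Gamma_g=\sqrt{\frac sV}\int g(y)\,e^{-y/2}\exp\Big(-\frac{(y+\gamma d_1/2)^2}{2V}\Big)dy. \label{eq:Ig}
\end{equation}
The variable $d_1$ has cancelled from the exponential prefactor. This cancellation is the reason for our choice of parameters.

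The function $(x^2-x/2)e^{-y/2}=\frac14\tanh(y/2)\sech(y/2)$ is odd, and is positive for $y>0$. Since $d_1\ge0$, we get $\Delta\le0$, and this is also immediate when $V=0$. Therefore $d_2'\le d_1'\le\sigma^2\E e^X=\rho e^\Delta\le\rho$. So one step maps every starting point into the triangle $\mathcal T=\{0\le d_2\le d_1\le\rho\}$.

Each function $g(y)e^{-y/2}$ decays exponentially in both directions. Hence $\Gamma_g=O(1)$ and $\nabla\Gamma_g=O(1/s)$ on $\mathcal T$, whilst $\Gamma_x(0,0)=2\Gamma_{x^2}(0,0)\to\pi$. Recall that $s=\sigma^2$ in Family A, and note that $I_g$ does not depend on $d_1$ in Family B. On $\mathcal T$ we thus have
\begin{equation}
\Big|\frac{\partial I_g}{\partial d_1}\Big|\le\frac{CL}{\sigma^2},\qquad \Big|\frac{\partial I_g}{\partial d_2}\Big|\le CL,\qquad Q\le\Big(\frac\kappa2+o(1)\Big)L. \label{eq:der}
\end{equation}
Choose $b\in(0,1)$ with $(1+b)\kappa<4$. Then
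\[
\sigma^2\E e^{(1+b)X}\le\rho^{1+b}\exp\big(-bL+\tfrac12b(1+b)Q\big)\le\sigma^{-c}.
\]
Both $x(y)^2$ and $e^y-x(y)$ are at most $e^{(1+b)y}$, so
\begin{equation}
d_2'\le\sigma^{-c},\qquad \rho e^\Delta-\sigma^{-c}\le d_1'\le\rho. \label{eq:dbound}
\end{equation}

The first two derivatives of $x^k$ are bounded in modulus by $Cx^k$. The derivatives of $d_k'$ with respect to $\Delta$ and $Q$ are therefore bounded by $Cd_k'$. With Eq.(\ref{eq:der}) this gives
\[
|\partial d_k'/\partial d_1|\le Cd_k'L\sigma^{-2},\qquad |\partial d_k'/\partial d_2|\le Cd_k'L .
\]
In the norm $|d_1|+\sigma|d_2|$, the iteration is thus a contraction of $\mathcal T$ with constant $CL(\sigma^{-1}+\sigma^{-c})$. This proves uniqueness, convergence and the bound on the spectral radius. Since $x'$ is even and $x'\le x$, we also have $\Lambda\le d_2Q\le CL\sigma^{-c}$. Decreasing $c$ absorbs the factors $CL$.

Finally, using $f(y)=y+f(-y)$ in Family A, Eq.(\ref{eq:frs}) becomes in both families
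\[
\sigma^2(F_{\rm RS}-F_0)=\tfrac12d_2Q-d_1\Delta+\sigma^2\E f(X)+I_f(d_1,d_2)-I_f(0,0).
\]
We have $\Delta=0$ at the origin. By Eq.(\ref{eq:der}) and Eq.(\ref{eq:dbound}), the quantities $d_2Q$, $\Delta$ and $I_f(d_1,d_2)-I_f(0,0)$ all tend to zero, and $d_1\to\rho$. Since $x(y)\le f(y)\le e^y$, the remaining term lies between $d_1$ and $\rho$.
\end{proof}

\section{The defect partition function}

We now turn to the RBM itself. The natural scale for the number of defects is $R=N/\sigma^2$, and Eq.(\ref{eq:tune}) reads $M\omega(s)=\kappa LR$. Put $x_a=x(y_a)$. Let $\hat K_{ai}=-J_{ai}$ in Family A and $\hat K_{ai}=J_{ai}$ in Family B, and write $\hat K_a(S)=\sum_{i\in S}\hat K_{ai}$. Summing over the hidden nodes gives
\begin{equation}
\G(S)=\frac{z^{|S|}\hat W(S)}{Y},\qquad \hat W(S)=\prod_a\big(1-x_a+x_ae^{\hat K_a(S)}\big),\qquad Y=\sum_Sz^{|S|}\hat W(S)\ge1 . \label{eq:W}
\end{equation}
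By Eq.(\ref{eq:F0}), $\sigma^2(F_N-F_0)=\E\log Y/R$. We extend $\hat W$ from sets to vectors $\bm w\in[0,1]^N$ by putting $\hat K_a(\bm w)=\sum_iw_i\hat K_{ai}$.

\begin{lemma}\label{lem:ann}
With $\theta=R^{-1}\sum_iw_i(1-w_i)$, we have $\E\hat W(\bm w)\le\exp\big(-\kappa LR(1-e^{-\theta/2})\big)$.
\end{lemma}

\begin{proof}
The factors are independent, so it suffices to show that $\E[x_ae^{\hat K_a(\bm w)}]\le\omega(s)e^{-\theta/2}$. In Family B this is an equality. In Family A let $u=N^{-1}\sum_iw_i$. Given $y_a$, the variable $\hat K_a(\bm w)$ is Gaussian with mean $-u(y_a+\sigma^2/2)$ and variance $R^{-1}\sum_iw_i^2-\sigma^2u^2$. Hence
\[
\E\big[x_ae^{\hat K_a(\bm w)}\big]=e^{-\theta/2}\,\frac{e^{-\sigma^2/8}}{2\sqrt{2\pi\sigma^2}}\int\sech(y/2)\exp\Big(-\frac{(y+u\sigma^2)^2}{2\sigma^2}\Big)dy .
\]
The integral is a convolution of two even unimodal functions, and so is largest at $u=0$.
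\end{proof}

Let $Y_k$ be the contribution to $Y$ from sets of size $k$. Lemma \ref{lem:ann} gives $\E\hat W(S)\le1$, and so
\begin{equation}
\E Y_k\le\frac{(\rho R)^k}{k!}\le e^{R\phi(k/R)},\qquad \phi(\tau)=\tau\Big(1+\log\frac\rho\tau\Big). \label{eq:phi}
\end{equation}
The function $\phi$ is strictly concave, with maximum $\phi(\rho)=\rho$ equal to the replica-symmetric prediction. We call $S$ \emph{small} if $|S|\le3\rho R$. As $\phi(3\rho)<0$, the other sets make a negligible contribution to $\E Y$.

In Family A the array $\hat K$ is correlated with the fields $y_a$. The next lemma, proved in Appendix \ref{app:dec}, removes this correlation.

\begin{lemma}\label{lem:dec}
There are independent variables $K_{ai}\sim\Nor(-1/(2R),1/R)$, independent of $(y_a)$, with the following property. If $W$ is defined as in Eq.(\ref{eq:W}) with $K$ in place of $\hat K$, then overwhelmingly $|\log\hat W(S)-\log W(S)|\le R/\sqrt\sigma$ for all small $S$. The $K_{ai}$ are affine functions of the RBM parameters and of auxiliary independent Gaussian variables.
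\end{lemma}

For $U\subset S$, the conditional mean of $W(S)$ given $(y_a)$ and the columns of $K$ indexed by $U$ is $W(U)$. We refer to this as the martingale property. In particular $\E W(S)=1$.

We shall also use the following transfer principle. For any random collection $\mathcal B$ of sets,
\begin{equation}
\E\big[W(S)\one\{S\in\mathcal B\}\big]\le e^{-cLR}\ \text{ for all small }S\quad\Longrightarrow\quad \E\,\G(\mathcal B)\text{ is negligible}. \label{eq:transfer}
\end{equation}
Indeed $Y\ge1$ and $\sum_Sz^{|S|}\le e^{\rho R}$. By Lemma \ref{lem:dec}, $\E\,\G(\mathcal B)$ is then at most $e^{(1+\rho-cL)R}$ plus a negligible term.

The values of $W(S)$ that dominate its mean are described by
\begin{equation}
D(\tau)=\frac12\int_0^\tau\E\,x\Big(\frac t4+\frac{\sqrt t}{2}\zeta\Big)dt,\qquad\zeta\sim\Nor(0,1). \label{eq:D}
\end{equation}
Since $x'+x''/2=x'(3/2-x)>0$, the derivative $D'$ increases strictly, from $\frac14$ to $\frac12$. We call a set $U$ \emph{$\epsilon$-typical} if
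\[
\big|\log W(U)-\kappa LR\,D(|U|/R)\big|\le\epsilon L|U| .
\]

\begin{lemma}\label{lem:typ}
Uniformly over small $U$ and $|b|\le\frac12$,
\begin{equation}
\log\E W(U)^{1+b}\le b\kappa LR\,D(|U|/R)+|b|\,L|U|\,\big(C|b|+o(1)\big). \label{eq:mom}
\end{equation}
For each $\epsilon>0$ there is $c>0$ such that, for all small $S$ and all $U\subset S$,
\[
\E\big[W(S)\one\{U\text{ is not $\epsilon$-typical}\}\big]\le2e^{-cL|U|}.
\]
\end{lemma}

\begin{proof}
Let $B_t$ be a Brownian motion independent of $y\sim\Nor(-s/2,s)$, and let $\mathcal E_t=e^{B_t-t/2}$. Each factor of $W(U)$ is distributed as $\Phi_t=1-x(y)+x(y)\mathcal E_t$ at $t=|U|/R\le3\rho$. Since $x(y)\mathcal E_t/\Phi_t=x(y+B_t-t/2)$, It\^o's formula gives
\[
\frac{d}{dt}\E\Phi_t^{1+b}=\frac{b(1+b)}2\,\E\big[x(y)\,\mathcal E_t\,x(y+B_t-t/2)\,\Phi_t^b\big].
\]
As $\Phi_t$ lies between $1$ and $\mathcal E_t$, we have $|\Phi_t^b-1|\le C|b|(\mathcal E_t+\mathcal E_t^{-1})$. Replacing $\Phi_t^b$ by $1$ therefore changes the last expectation by at most $C|b|\omega(s)$. After this replacement the expectation equals
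\[
\omega(s)\int\E\,x(y+B_t+t/2)\,\nu_s(dy),
\]
where $\nu_s$ is the probability measure proportional to $e^{-y^2/(2s)}\sech(y/2)\,dy$. As $s\to\infty$, it converges in total variation to $\nu(dy)=\sech(y/2)\,dy/(2\pi)$. The substitution $u=e^{y/2}$ gives
\[
\int x(y+v)\,\nu(dy)=1-\frac2\pi\int_0^\infty\frac{du}{(1+u^2)(1+e^vu^2)}=x(v/2).
\]
So the expectation is $\omega(s)(2D'(t)+o(1))$. Integrating in $t$ and using $\log\E W(U)^{1+b}\le M(\E\Phi_t^{1+b}-1)$ proves Eq.(\ref{eq:mom}).

For the second claim, the martingale property reduces us to $S=U$. We have
\[
\E[W\one\{\log W>v\}]\le e^{-bv}\,\E W^{1+b},\qquad \E[W\one\{\log W<v\}]\le e^{bv}\,\E W^{1-b},
\]
and we apply Eq.(\ref{eq:mom}) with $b$ a small positive multiple of $\epsilon$.
\end{proof}

\section{The quenched log partition function}

For $2<\kappa<4$, the properties of $D'$ give unique numbers $0<\tau_d<\tau_c<\infty$ with
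\begin{equation}
\kappa D'(\tau_d)=1,\qquad \kappa D(\tau_c)=\tau_c . \label{eq:thr}
\end{equation}
For $\kappa\le2$ we put $\tau_c=\infty$. The ratio $\kappa D(\tau)/\tau$ increases strictly, and is below $1$ exactly when $\tau<\tau_c$.

\begin{theorem}\label{thm:true}
Let $\tau_\star=\min(\rho,\tau_c)$. In either family,
\[
\lim_{\sigma\to\infty}\limsup_{N\to\infty}\Big|\sigma^2(F_N-F_0)-\tau_\star\Big(1+\log\frac{\rho}{\tau_\star}\Big)\Big|=0 .
\]
For each $\epsilon>0$ and large $\sigma$, a sample $S$ from $\G$ overwhelmingly satisfies $\big||S|/R-\tau_\star\big|\le\epsilon$. In particular, $F_{\rm RS}$ is correct up to $o(\sigma^{-2})$ if and only if $\rho\le\tau_c$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix $\epsilon>0$. We claim that, overwhelmingly,
\begin{equation}
Y_k\le e^{R(\phi(k/R)+\epsilon)}\ \text{ for all }k,\qquad Y_k\le1\ \text{ for all }k\ge(\tau_c+\epsilon)R. \label{eq:up}
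\end{equation}
The first bound follows from Eq.(\ref{eq:phi}) and Markov's inequality, as does the second when $k>3\rho R$. For the remaining $k$, choose $\epsilon'>0$ such that $\kappa D(\tau)\ge(1+2\epsilon')\tau$ whenever $\tau\ge\tau_c+\epsilon$. An $\epsilon'$-typical set of size $k$ then has $W(S)\ge\sigma^{2(1+\epsilon')k}$. This has probability at most $\sigma^{-2(1+\epsilon')k}$, and there are at most $(e\sigma^2/\tau_c)^k$ sets of size $k$. So, overwhelmingly, none of them is $\epsilon'$-typical. By Lemma \ref{lem:typ}, the sum of $z^{|S|}W(S)$ over those that are not has mean at most $2e^{(\rho-cL\tau_c)R}$. Markov's inequality and Lemma \ref{lem:dec} now give Eq.(\ref{eq:up}).

\emph{Lower bound.} Fix $0<\tau<\tau_\star$, let $k=\lfloor\tau R\rfloor$, and put
\[
T=\binom Nk^{-1}\sum_{|S|=k}W(S).
\]
Choose $\epsilon'>0$ with $\kappa D(t)\le(1-2\epsilon')t$ for $t\le\tau$. Let $k_0=k/L^4$. Call $S$ good if all its subsets of size at least $k_0$ are $\epsilon'$-typical, and let $T'$ be the contribution of the good sets to $T$. For $j\ge k_0$ we have $\binom kj\le(eL^4)^j$, so Lemma \ref{lem:typ} gives
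\[
\E T'\ge1-2\sum_{j\ge k_0}\big(eL^4e^{-cL}\big)^j\ge\tfrac12 .
\]
Now take two sets $S,S'$ of size $k$, with $U=S\cap S'$ and $j=|U|$. Given $(y_a)$ and the columns indexed by $U$, the weights $W(S)$ and $W(S')$ are independent, each with mean $W(U)$. If $j<k_0$, the pair therefore contributes at most
\[
\E W(U)^2=\big(1+(e^{j/R}-1)\E x_1^2\big)^M\le e^{CLk_0}.
\]
If $j\ge k_0$, goodness forces $U$ to be $\epsilon'$-typical, and the pair contributes at most
\begin{equation}
\E\big[W(U)^2\one\{U\text{ is $\epsilon'$-typical}\}\big]\le\sigma^{2(1-\epsilon')j}. \label{eq:pair}
\end{equation}
The fraction of pairs with this value of $j$ is at most $\binom kj(k/N)^j\le(eL^4\tau/\sigma^2)^j$. Summing over $j$ gives $\E T'^2\le e^{CLk_0}+1$. By the Paley-Zygmund inequality,
\[
\Prob(T\ge\tfrac14)\ge e^{-CR/L^3}.
\]
In Appendix \ref{app:conc} we show that
\begin{equation}
\Prob\big(|\log T-\E\log T|\ge R/\sqrt L\big)\le2e^{-cR/L^2}. \label{eq:conc}
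\end{equation}
The second probability is the smaller one, so $\E\log T\ge-\log4-R/\sqrt L$. Applying Eq.(\ref{eq:conc}) again, overwhelmingly $\log T\ge-3R/\sqrt L$. By Stirling's formula, $\binom Nkz^k=e^{R(\phi(\tau)+o(1))}$. With Lemma \ref{lem:dec} we conclude that, overwhelmingly,
\begin{equation}
Y\ge e^{R(\phi(\tau)-\epsilon)}. \label{eq:low}
\end{equation}

\emph{Conclusion.} On $[0,\tau_c]$ the function $\phi$ has its unique maximum at $\tau_\star$, and $\phi(\tau_\star)>0$. Since $\epsilon$ and $\tau<\tau_\star$ are arbitrary, Eq.(\ref{eq:up}) and Eq.(\ref{eq:low}) show that $\log Y/R$ is overwhelmingly as close as we like to $\phi(\tau_\star)$. They also show that sizes $k$ with $k/R$ bounded away from $\tau_\star$ carry negligible Gibbs weight. At fixed $\sigma$, the function $\log Y$ is $O(\sqrt N)$-Lipschitz in the standardized Gaussian parameters, so its variance is $O(N)$. The estimate for $\log Y/R$ therefore holds for its mean as well.
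\end{proof}

\begin{corollary}\label{cor}
For every $\epsilon>0$ there is an RBM ensemble in Family A, and for every $\alpha>0$ one in Family B, whose saddle-point is unique and globally attracting, with $\Lambda<\epsilon$, and for which
\[
\limsup_{N\to\infty}\,(F_N-F_0)<\epsilon\,(F_{\rm RS}-F_0).
\]
\end{corollary}

\begin{proof}
Take $\rho=1$. Since $D(\tau)>\tau/4$ for $\tau>0$, we have $\tau_c\to0$ as $\kappa\uparrow4$. Fix $\kappa$ with $\tau_c<1$ and $\phi(\tau_c)<\epsilon/2$, and then take $\sigma$ large in Theorems \ref{thm:rs} and \ref{thm:true}.
\end{proof}

\section{Lower bounds for sampling}

One step of block Gibbs sampling draws $\bm m$ given $\bm n$, and then $\bm n$ given $\bm m$. We also consider general sampling algorithms. Let $\mathrm d$ be the Wasserstein distance between distributions of visible states, for the metric $|S\triangle S'|/N$. Two RBM instances are \emph{$\eta$-correlated} if their standardized parameters form independent Gaussian pairs with correlation $\eta$. Following \cite{EMS}, an algorithm is \emph{stable} if its output distributions $\mathcal A,\mathcal A'$ on two such instances satisfy
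\[
\lim_{\eta\uparrow1}\limsup_{N\to\infty}\E\,\mathrm d(\mathcal A,\mathcal A')=0.
\]

\begin{theorem}\label{thm:samp}
Let $2<\kappa<4$ and $\rho>\tau_d$. There is $\delta\in(0,\tau_\star/10)$ such that the following hold in either family for large $\sigma$, with some $a=a(\sigma)>0$.
\begin{enumerate}
\item[(i)] Block Gibbs sampling started from $S_0\sim\G$ overwhelmingly has $|S_t\setminus S_0|\le\delta R$ for all $t\le e^{aN}$. If also $\rho<\tau_c$, its mixing time overwhelmingly exceeds $e^{aN}$.
\item[(ii)] For each fixed $\eta\in[0,1)$, the Gibbs distributions of $\eta$-correlated instances satisfy $\liminf_N\E\,\mathrm d(\G,\G')\ge\delta/\sigma^2$. Every stable algorithm has $\liminf_N\E\,\mathrm d(\mathcal A,\G)\ge\delta/(2\sigma^2)$.
\end{enumerate}
\end{theorem}

We first fix the constants. Choose $b\in(0,1)$ with $\kappa(1-b)>2$. Since $\tau_\star>\tau_d$, we can choose $\delta\in(0,\tau_\star/10)$ and $\beta>0$ so small that
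\begin{equation}
\kappa D'(\tau_\star-3\delta)\ge1+2\beta,\qquad \kappa\big(1-e^{-b(1-b)\delta/2}\big)>b\delta . \label{eq:const}
\end{equation}
Next choose $0<\epsilon\le\min(\delta,\frac14)$ with $2\epsilon(\tau_\star+\epsilon)\le\beta\delta$. If $\rho<\tau_c$, we also require $\kappa D(t)\le(1-2\epsilon)t$ for $t\le\rho+\epsilon$.

Call $S$ \emph{regular} if $\big||S|/R-\tau_\star\big|\le\epsilon$ and all its subsets of size at least $\tau_\star R/2$ are $\epsilon$-typical. A small set has at most $2^{3\rho R}$ subsets. By Theorem \ref{thm:true}, Lemma \ref{lem:typ} and Eq.(\ref{eq:transfer}), a sample from $\G$ is therefore overwhelmingly regular. From now on an instance includes the auxiliary variables of Lemma \ref{lem:dec}, so that $\eta$-correlated instances have $\eta$-correlated arrays $(y,K)$ and $(y',K')$.

\begin{lemma}\label{lem:gap}
Take two $\eta$-correlated instances, $0\le\eta\le1$, and given both draw $S$ from the Gibbs distribution of the first. Overwhelmingly, no set $S'$ that is regular for the second instance has $\delta R<|S'\setminus S|\le2\delta R$. There is $\eta_0>0$ such that, if $\eta\le\eta_0$, overwhelmingly no such $S'$ has $|S'\setminus S|\le2\delta R$.
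\end{lemma}

\begin{proof}
We verify the hypothesis of Eq.(\ref{eq:transfer}) for a fixed small $S$. Suppose that $S'$ is regular for the second instance and $j=|S'\setminus S|\le2\delta R$. Then $U=S\cap S'$ has size at least $(\tau_\star-3\delta)R$, so both $U$ and $S'$ are $\epsilon$-typical for $W'$.

If $j>\delta R$, the convexity of $D$ and Eq.(\ref{eq:const}) give
\[
\log\frac{W'(S')}{W'(U)}\ge(1+2\beta)Lj-2\epsilon(\tau_\star+\epsilon)LR\ge(1+\beta)Lj .
\]
Condition on $y$, $y'$ and the columns of $K$ and $K'$ indexed by $S$. This fixes $W(S)$, and for each fixed $S'$ the ratio $W'(S')/W'(U)$ has conditional mean one. The conditional probability that some $S'$ satisfies the last inequality is thus at most
\[
2^{|S|}\sum_{\delta R<j\le2\delta R}(e\sigma^2/\delta)^j\,\sigma^{-2(1+\beta)j}\le e^{-cLR}.
\]
As $\E W(S)=1$, this proves the first claim.

For any $j\le2\delta R$, typicality of $U$ and $\kappa D'\ge\frac12$ give $\log W'(U)\ge\tau_\star LR/8$. Let $E$ be the event that some $U\subset S$ satisfies this inequality. Then $\Prob(E)\le2^{|S|}e^{-\tau_\star LR/8}\le e^{-\tau_\star LR/10}$. Gaussian hypercontractivity \cite{OD} states that $\E[\Psi_1\Psi_2]\le\|\Psi_1\|_{1+\eta}\|\Psi_2\|_{1+\eta}$ when $\Psi_1$ and $\Psi_2$ are functions of two $\eta$-correlated Gaussian vectors. For $\eta\le\frac12$, Eq.(\ref{eq:mom}) therefore gives
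\[
\E[W(S)\one_E]\le\exp\big(C\eta LR-\tau_\star LR/15\big).
\]
This is at most $e^{-cLR}$ when $\eta\le\eta_0$ and $\eta_0$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:samp}(i)]
We first bound the size of one step. Given $\bm m$, the nodes are independently non-defects with probabilities $1-x(\psi_i)\le e^{-b\psi_i}$, where $\psi_i=\log z+\sum_a\hat K_{ai}m_a$. Sum over $\bm m$ and use $Y\ge1$. For a given instance and $U\subset S$, this yields
\[
\Prob(S_0=S,\ U\cap S_1=\emptyset)\le z^{|S|-b|U|}\,\hat W(\one_S-b\one_U).
\]
Now sum over small $S$ and over $U\subset S$ of size $\lceil\delta R\rceil$, and average using Lemma \ref{lem:ann}. The result is at most
\[
\exp\Big(CR+LR\big[b\delta-\kappa\big(1-e^{-b(1-b)\delta/2}\big)\big]\Big),
\]
which is negligible by Eq.(\ref{eq:const}). So overwhelmingly $|S_0\setminus S_1|\le\delta R$, and by reversibility $|S_1\setminus S_0|\le\delta R$.

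By stationarity and a union bound, if $a$ is small then overwhelmingly $S_t$ is regular and $|S_{t+1}\setminus S_t|\le\delta R$ for all $t\le e^{aN}$. The quantity $|S_t\setminus S_0|$ starts at zero and grows by at most $\delta R$ per step. By Lemma \ref{lem:gap} with $\eta=1$ it never lies in $(\delta R,2\delta R]$, so it never exceeds $\delta R$. In particular $|S_t\cap S_0|>\tau_\star R/2$ throughout.

Suppose now that $\rho<\tau_c$. The bound in Eq.(\ref{eq:pair}), with $\epsilon'=\epsilon$, applies to pairs of regular sets sharing $j\ge\tau_\star R/2$ defects. The sum of $z^{|S|+|S'|}W(S)W(S')$ over such pairs therefore has mean at most
\[
e^{2\rho R}\sum_{j\ge\tau_\star R/2}\binom Njz^{2j}\sigma^{2(1-\epsilon)j}\le\exp\big((2\rho+\rho^2)R-\epsilon\tau_\star LR/2\big).
\]
By Lemma \ref{lem:dec} and $Y\ge1$, an independent sample from $\G$ overwhelmingly shares fewer than $\tau_\star R/2$ defects with $S_0$. Hence, at $t=\lfloor e^{aN}\rfloor$, the total variation distance between $\G$ and the law of $S_t$ given $S_0$ is overwhelmingly close to one.
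\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:samp}(ii)]
Given the two instances, draw $(S,S')$ from an optimal coupling of $\G$ and $\G'$, and let $P_N=\Prob(|S\triangle S'|\le\delta R)$. Let $\Omega$ consist of the first instance together with $S$, and $\Omega'$ of the second together with $S'$. Averaging the law of $(\Omega,\Omega')$ with its reversal preserves both $P_N$ and the coupling property, so we may assume that this law is symmetric.

It then defines a stationary reversible Markov chain $\Omega_0,\Omega_1,\dots$, with sets $S_0,S_1,\dots$. By the coupling property, the next instance is independent of the current set given the current instance. So the instances at times $0$ and $t$ are $\eta^t$-correlated, and given both of them $S_0$ is a Gibbs sample of the first.

Let $A$ be the transition operator restricted to steps with $|S\triangle S'|\le\delta R$. It is self-adjoint. Fix an even $\ell\ge2$ with $\eta^\ell\le\eta_0$. Jensen's inequality for the spectral measure of $A$ gives
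\[
\Prob\big(|S_t\triangle S_{t+1}|\le\delta R\text{ for all }t<\ell\big)=\langle1,A^\ell1\rangle\ge\langle1,A1\rangle^\ell=P_N^\ell .
\]
Overwhelmingly, each $S_t$ with $t\le\ell$ is regular for its own instance, and the conclusions of Lemma \ref{lem:gap} hold for the times $0$ and $t$. If all the steps were short, the first conclusion would force $|S_\ell\setminus S_0|\le\delta R$, contradicting the second. So $P_N^\ell$ is negligible, and
\[
\E\,\mathrm d(\G,\G')\ge(1-P_N)\,\delta/\sigma^2,\qquad P_N\to0.
\]
Finally, the triangle inequality gives $\E\,\mathrm d(\G,\G')\le2\E\,\mathrm d(\mathcal A,\G)+\E\,\mathrm d(\mathcal A,\mathcal A')$. Letting $N\to\infty$ and then $\eta\uparrow1$ completes the proof.
\end{proof}

\section{Discussion and Conclusions}

Corollary \ref{cor} limits how far the analysis of \cite{Hoyle} can be strengthened. Uniqueness of the saddle-point, global convergence of the iteration and any fixed positive bound on $\Lambda$ do not together imply that the replica-symmetric formula is exact. Nor do they bound the relative error in the log-probability of a pattern. This is so even with zero-mean couplings and homogeneous fields.

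The reason is a balance of entropies. The location of each defect supplies an entropy of about $L$. The replica-symmetric solution assumes that a set of $\tau R$ defects gains $\kappa LRD(\tau)$ in log-weight from the hidden layer, and beyond $\tau_c$ there are too few sets for any of them to achieve this. For $2<\kappa<4$, increasing $\rho$ therefore first obstructs sampling, once $\rho>\tau_d$, and then fixes the number of defects at $(\tau_c+o(1))R$, once $\rho>\tau_c$. Throughout, $\Lambda\le\sigma^{-c}$. The construction relies on the lattice-gas form, in which the many inactive hidden nodes exert no field on the visible layer.

Our examples need large $\sigma$, and their error per visible node is only of order $\sigma^{-2}$. The aspect ratios in Family A are far beyond simulation, so there is no conflict with the numerical results of \cite{Hoyle}. Three questions remain. We have not decided whether a unique stable saddle-point is always exact when $\mu_J=0$ and $\alpha$ is of order one. For $\rho\le\tau_c$ we have proved agreement with $F_{\rm RS}$ only up to $o(\sigma^{-2})$. Lastly, we have not shown that $\tau_d$ is a sharp threshold for sampling: we give no algorithm below it, and a lower bound for stable algorithms does not exclude all polynomial-time algorithms above it \cite{MaS}.

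\appendix

\section{Decoupling the couplings from the hidden fields}\label{app:dec}

We prove Lemma \ref{lem:dec}. In Family B we take $K=\hat K$. In Family A, let $g_a\sim\Nor(0,\sigma^2)$ be independent auxiliary variables and set
\[
K_{ai}=-J_{ai}+\xi_a/N,\qquad \xi_a=y_a-g_a .
\]
Since $y_a=-\sigma^2/2+\sum_iJ_{ai}$, this replaces the row sum of $J$ by an independent copy, changes the sign, and shifts each entry by $-1/(2R)$. So $K$ has the required law and is independent of $(y_a)$.

Fix a small $S$ and put $u=|S|/N\le3\rho/\sigma^2$. Then $|\log\hat W(S)-\log W(S)|\le\sum_aA_a$, where
\[
A_a=\big|f(y_a+K_a(S)-u\xi_a)-f(y_a+K_a(S))\big|\le u|\xi_a|\min\big(1,\ x_ae^{|K_a(S)|+u|\xi_a|}\big).
\]
Here we used $x(y+t)\le x(y)e^{|t|}$. From $e^v-1\le ve^v$ and $v\le e^v$ we obtain
\[
\E e^{\sigma A_a}-1\le\E\big[x_a\,e^{|K_a(S)|+3\sigma u|\xi_a|}\big]\le\E\big[x_ae^{9\rho|y_a|/\sigma}\big]\;\E\big[e^{|K_a(S)|+9\rho|g_a|/\sigma}\big]\le C\omega(s).
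\]
The middle step uses the independence of $(K,g)$ from $y$. The last step holds because $\nu_s$ has density at most $C\sech(y/2)$, whilst $K_a(S)$ and $g_a/\sigma$ are Gaussian with bounded means and variances.

The rows are independent, so $\Prob(\sum_aA_a>R/\sqrt\sigma)\le\exp(-\sqrt\sigma R+CLR)$. There are at most $e^{CLR}$ small sets, and a union bound proves the lemma.

\section{Concentration of the log partition function at fixed defect number}\label{app:conc}

We prove Eq.(\ref{eq:conc}). The rows $(y_a,K_{a1},\dots,K_{aN})$ are independent. Let $T^{(a)}$ be $T$ with the $a$th factor removed from every $W(S)$. Then
\[
A_a:=\log T-\log T^{(a)}=\log(1-x_a+x_a\Theta_a),
\]
where $\Theta_a$ is the average of $e^{K_a(S)}$ over a distribution on sets of size $k$ that depends only on the other rows. We have
\[
x_a\log\Theta_a\le A_a\le x_a(\Theta_a-1),\qquad |A_a|\le|\log\Theta_a| .
\]
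Hence $A_a^2e^{|A_a|}\le x_a(\Theta_a+\Theta_a^{-1})^3$. Given the other rows, $\Theta_a$ is independent of $x_a$, and $\E\Theta_a^{\pm3}\le C$ by Jensen's inequality. So the conditional mean of $A_a^2e^{|A_a|}$ is at most $C\omega(s)$.

Let $\E_a$ denote expectation given the first $a$ rows. As $T^{(a)}$ does not involve row $a$, the martingale increments of $\log T$ are $\E_aA_a-\E_{a-1}A_a$. For $|\lambda|\le1$, Jensen's inequality and $e^v\le1+v+v^2e^{|v|}$ give
\[
\E_{a-1}\,e^{\lambda(\E_aA_a-\E_{a-1}A_a)}\le e^{-\lambda\E_{a-1}A_a}\big(1+\lambda\E_{a-1}A_a+C\lambda^2\omega(s)\big)\le e^{C\lambda^2\omega(s)} .
\]
Multiplying over the $M$ rows, $\E e^{\lambda(\log T-\E\log T)}\le e^{C\lambda^2LR}$. Markov's inequality with $\lambda=\pm L^{-3/2}/(2C)$ yields Eq.(\ref{eq:conc}).

\end{document}
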